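# The Price of Autotuning Compression under Secure Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much interaction is needed to tune compression automatically in private federated mean estimation. With $r$ rounds of secure aggregation in dimension $d$, a private protocol can match the communication of any given protocol, on every input, up to a factor $\tilde O(d^{1/r})$ in communication and a constant factor in error. This is optimal, already for means that are sparse in a union of two orthonormal bases. For low-rank $p\times p$ means the optimal factor is $\tilde\Theta(p^{1/(2^r-1)})$. Polylogarithmic overhead therefore takes $\Theta(\log d/\log\log d)$ rounds in general and $(1+o(1))\log_2\log p$ rounds for rank. The lower bounds hold at high accuracy and allow biased, non-private and non-linear protocols. Our main tool shows that, on means of small norm, every interactive secure aggregation protocol can be simulated round for round by a linear sketch.

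## 1 Introduction

In federated learning, a server trains a model by repeatedly averaging updates held by many clients. Two safeguards are commonly combined. Secure aggregation (SecAgg) reveals only the sum of the clients' messages [3], and differential privacy (DP) limits what is disclosed about each client. Under SecAgg, the message length must be fixed before the sum is seen, although the right length depends on that sum.

Ullah, Choquette-Choo, Kairouz and Oh [22] proposed to resolve this by *autotuning*, in which earlier sums determine the size of later sketches. They adapt to the norm of the mean in two rounds and to its approximate sparsity in $\log d$ rounds. They also prove that one round is not enough.

Their results leave open what happens for other kinds of structure, and whether more than two rounds are ever needed. Each round requires another synchronization of the clients, which leads to the following question.

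> *How close can $r$ rounds of SecAgg come to the communication of a protocol that knows the hardness of the instance in advance?*

**Two natural approaches.**

1. **Guess and verify.** Enlarge the sketch geometrically until the mean can be decoded.
2. **Test, then compress.** Estimate the hardness with a small sketch, then request one sketch of the right size.

We show that in general nothing improves on the first approach by more than logarithmic factors. For rank, the optimal protocol is an iterated version of the second.

**Our theoretical results.** The *overhead* of a protocol is the worst-case ratio of its expected communication to the hardness of the instance. We determine the optimal overhead, up to logarithmic factors, in three settings.

| Hardness of the mean | Optimal overhead in $r$ rounds | Rounds for polylogarithmic overhead |
|---|---|---|
| Description length under a worst-case prior (Theorems 1, 3) | $d^{1/r}$ | $\Theta(\log d/\log\log d)$ |
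| Sparsity in a suitable pair of orthonormal bases (Theorems 1, 4) | $d^{1/r}$ | $\Theta(\log d/\log\log d)$ |
| $p$ times the rank, where $d=p^2$ (Theorems 5, 6) | $p^{1/(2^r-1)}$ | $(1+o(1))\log_2\log p$ |

The upper bounds are private and allow any target error down to the order of the worst-case DP error. The lower bounds do not assume privacy. The first holds at error $d^{-O(1)}$, and the other two at error $d^{-O(r)}$. The last column assumes that the number of clients and the inverse error are at most quasi-polynomial in $d$.

**Our techniques.** SecAgg permits arbitrary encoders and arbitrary finite abelian groups. We first show that the likelihood of a $b$-bit transcript depends, up to a small error, on only $O(b)$ real linear functionals of the mean. Those functionals are determined by the preceding rounds, so the protocol can be replaced by a linear sketch with the same round structure (Theorem 7).

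We then construct a hard mean from random layers of increasing complexity and rapidly decreasing size. The first $t$ layers conceal all later ones for $t$ rounds. The server must therefore choose its next sketch as though the mean had only $t$ layers.

**Related work.** The closest work is [22], which builds on the worst-case bounds of Chen et al. [6]. Instance-adaptive sketch sizes also appear in frequency estimation [23], and private rank selection appears in [14]. We know of no earlier lower bound beyond two rounds for autotuning.

Reductions to linear sketches originate in turnstile streaming [16], with a multi-pass version in [1] and a version for polynomial-length streams in [11]. Integer sketches are related to real ones in [8]. Our use of many players and Chang's lemma [5] follows Hosseini, Lovett and Yaroslavtsev [10], who treat one-way protocols over finite groups. Interaction requires multiplicative control of exponentially small probabilities, which we obtain from Mineka's coupling [18].

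Rank estimation has lower bounds over finite fields [20], and low-rank residual estimation has lower bounds for bilinear sketches [15]. Kacham and Woodruff [12] bound the rounds of adaptive sensing needed for matrix recovery.

Our upper bounds combine known tools. Algorithm 1 is a form of sequential compressed sensing [17]. Algorithm 2 uses bilinear residual estimates [2, 7, 15] with a schedule familiar from batched bandits [19].

**Organization.** Section 2 defines the model. Section 3 presents the algorithms and matching lower bounds. Section 4 states the simulation theorem. Proofs are in Appendices A–C.

## 2 Preliminaries

There are $n$ clients holding vectors $z_1,\dots,z_n$ in the unit ball of $\mathbb R^d$, with mean $\mu$. Norms are Euclidean, or Frobenius for matrices, and $\log$ has base two. We write $C$ for sufficiently large absolute constants. Throughout, $d$ is sufficiently large, $1\le r\le\log d$, $0<\alpha\le1$, and
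$$\ell=\lceil\log(nd/\alpha)\rceil .$$

**Definition (zCDP [4]).** An algorithm is $\rho$-zCDP if, for datasets differing in one client, the Rényi divergence of every order $\lambda>1$ between its outputs is at most $\lambda\rho$.

Adding $\mathcal N(0,\sigma^2I)$ to a query of sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP. These parameters add under adaptive composition.

**SecAgg protocols.** We use the multi-round model of [22], with adaptively chosen message lengths. In round $t$, the server chooses a finite abelian group $G_t$ using its coins and the transcript $\tau_{t-1}=(o_1,\dots,o_{t-1})$. Each client computes an element of $G_t$ from its vector, the transcript, and public or private coins. The server receives their sum $o_t$. After $r$ rounds it produces an estimate. Unused rounds have trivial groups.

The per-client cost through round $t$ is $c_t=\sum_{j\le t}\log|G_j|$. **The coins and $\tau_{t-1}$ determine $c_t$.** For fixed coins, $\sum_{\tau_t}2^{-c_t}=1$, and hence
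$$\#\{\tau_t:c_t\le B\}\le2^B.\tag{1}$$
A protocol is *$\alpha$-accurate* if, on every dataset, its error is at most $\alpha$ with probability at least $2/3$.

**Linear sketching.** An *$r$-round linear sketch* observes exact measurements $\langle\theta,\mu\rangle$ in $r$ adaptively chosen batches. Its *view* consists of its coins and the answers.

**A private measurement.** For a linear map $A:\mathbb R^d\to\mathbb R^m$ with $m\le d$, the procedure $\mathsf{Measure}(A)$ works as follows. Each client clips $Az_i$ to norm $2$ and rounds each coordinate toward zero to a multiple of $\alpha/\sqrt m$. SecAgg adds the results, using a modulus large enough to prevent wraparound. The server divides by $n$ and adds $\mathcal N(0,(\alpha^2/m)I)$. As in [22], noise is added after aggregation.

This costs $O(m\ell)$ bits and is $8m/(n\alpha)^2$-zCDP. If no clipping occurs, then with probability at least $1-e^{-m/2}$,
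$$\|\mathsf{Measure}(A)-A\mu\|\le3\alpha.\tag{2}$$
For $m<d$, let $A_m$ denote a fresh $m\times d$ matrix with independent $\mathcal N(0,1/m)$ entries. For $m\ge d$, let $A_m=I_d$.

## 3 Round-Optimal Federated Mean Estimation

### 3.1 Adapting to the Instance's Description Length

For a probability measure $\pi$ on $\mathbb R^d$, define the hardness
$$h_\pi(\mu)=-\log\pi\{v:\|v-\mu\|\le\alpha\}.$$
The prior $\pi$ specifies which instances should be cheap. The data need not be drawn from it.

For example, given a set of *atoms*, let $k(\mu)$ be the least $k\ge1$ such that $\mu$ is within $\alpha/2$ of the span of $k$ atoms. With $O(d)$ atoms there is a prior with $h_\pi(\mu)=O(\ell\,k(\mu))$. It chooses $k\le d$, then $k$ atoms, then a point of an $\alpha/2$-net of the unit ball of their span, each uniformly.

#### 3.1.1 Instance-optimal estimation for an arbitrary prior

Let $V_b$ be a maximal subset of $\{v:h_\pi(v)\le b\}$ with pairwise distances greater than $2\alpha$. The $\alpha$-balls around its points are disjoint, so $|V_b|\le2^b$.

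> **Algorithm 1: Adapt Prior.** For $t=1,\dots,r$:
>
> 1. Set $b_t=\ell d^{t/r}$ and $m=\lceil Cb_t\rceil$. Obtain $Y=\mathsf{Measure}(A_m)$.
> 2. If $m\ge d$, return $Y$.
> 3. If some $v\in V_{b_t}$ satisfies $\|A_mv-Y\|\le7\alpha$, return $v$.

#### 3.1.2 Theoretical analysis

**Theorem 1.** *Let $\alpha\ge C\sqrt d/(n\sqrt\rho)$. For every prior $\pi$, Algorithm 1 is $\rho$-zCDP and uses at most $r$ rounds. On every dataset, its error is at most $20\alpha$ with probability at least $1-1/d$, and its expected cost is*
$$O(\ell^2d^{1/r})\,(h_\pi(\mu)+1).$$

The proof is in Appendix A.

**The hardness $h_\pi$ captures every competing protocol.** The following is a pointwise version of the covering argument in [6, 22].

**Proposition 2.** *Every SecAgg protocol, with any number of rounds, has a prior $\pi$ with the following property. Suppose that, on a dataset with mean $\mu$, the protocol has error at most $\alpha$ and cost at most $b$ with probability at least $1/2$. Then $h_\pi(\mu)\le b+1$.*

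By mixing priors, Algorithm 1 competes with countably many protocols at once. The hardness increases by $O(\log(j+1))$ relative to the $j$-th protocol.

**Nearly logarithmic interaction is necessary.** In all our lower bounds, $\Lambda\ge1$ and the stated cost bound is assumed on every dataset.

**Theorem 3.** *Let $n\ge2$ and $\alpha\le d^{-3}$. There is a prior $\pi$ such that every $d\alpha$-accurate $r$-round SecAgg protocol with expected cost at most $\Lambda(h_\pi(\mu)+1)$ satisfies*
$$\Lambda=\Omega(d^{1/r}/\log^2d).$$

This prior is built from random codes. The same price arises when just one more basis is added to the sparse setting of [22].

**Theorem 4.** *There are two orthonormal bases of $\mathbb R^d$ whose union, taken as the set of atoms, has the following property. Let $n\ge d^C$ and $\alpha\le d^{-Cr}$. Every $d\alpha$-accurate $r$-round SecAgg protocol with expected cost at most $\Lambda k(\mu)$ satisfies*
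$$\Lambda=\Omega(d^{1/r}/\log^4d).$$

Theorem 1 attains $\Lambda=O(\ell^3d^{1/r})$ in this setting. Both lower bounds are proved in Appendix C.

### 3.2 Adapting to the Instance's Rank

Now let $d=p^2$, and take the rank-one matrices as atoms. Write $\operatorname{tail}_k(\mu)$ for the distance from $\mu$ to the matrices of rank at most $k$. Thus $k(\mu)$ is the least $k\ge1$ with $\operatorname{tail}_k(\mu)\le\alpha/2$.

#### 3.2.1 Instance-optimal estimation for rank

Recovering a rank-$k$ matrix takes about $pk$ measurements, while testing for rank $k$ takes about $k^2$. A failed test shows that the instance is hard enough to justify a larger test. Set
$$\Lambda_r=p^{1/(2^r-1)},\qquad k_t=(\Lambda_rp)^{1-2^{-t}}.$$
Then $k_0=1$, $k_r=p$, and $k_t^2=\Lambda_rp\,k_{t-1}$.

> **Algorithm 2: Adapt Rank.** For $t=1,\dots,r$:
>
> 1. If $C\ell k_t\ge p$, return $\mathsf{Measure}(I_d)$.
> 2. In one round, test all previously untested $k\in\{\ell,2\ell,4\ell,\dots\}$ with $k\le\ell k_t$. For each, draw $L,R\in\mathbb R^{Ck\times p}$ with independent $\mathcal N(0,1/(Ck))$ entries and obtain $Y_k=\mathsf{Measure}(z\mapsto LzR^\top)$. Accept $k$ if $\operatorname{tail}_k(Y_k)\le4\alpha$.
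> 3. If any $k$ is accepted, take the least. In the next round obtain $Y=\mathsf{Measure}(A_m)$ with $m=Ckp\ell$. Return the minimizer of $\|A_mv-Y\|$ over a smallest $\alpha$-net of the matrices of rank at most $k$ in the unit ball.

#### 3.2.2 Theoretical analysis

**Theorem 5.** *Let $\alpha\ge C\sqrt d/(n\sqrt\rho)$. Algorithm 2 is $\rho$-zCDP and uses at most $r$ rounds. On every dataset, its error is at most $72\alpha$ with probability at least $1-1/d$, and its expected cost is*
$$O\big(\ell^3p^{1/(2^r-1)}\big)\,p\,k(\mu).$$

**Algorithm 2 has the optimal exponent for every $r$.**

**Theorem 6.** *Let $n\ge d^C$ and $\alpha\le d^{-Cr}$. Every $d\alpha$-accurate $r$-round SecAgg protocol with expected cost at most $\Lambda p\,k(\mu)$ satisfies*
$$\Lambda=\Omega\big(p^{1/(2^r-1)}/\log^4p\big).$$

Up to logarithms, one, two, three and four rounds thus have overheads $p$, $p^{1/3}$, $p^{1/7}$ and $p^{1/15}$. The proofs are in Appendices A and C.

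## 4 From Secure Aggregation to Linear Sketching

Theorems 4 and 6 rely on a simulation that assumes nothing about the task being solved.

**Theorem 7.** *There is an absolute constant $C_0$ for which the following holds whenever $n\ge d^{C_0}$. Each $\mu$ with $\|\mu\|\le d^{-C_0}$ has a distribution $\mathcal D_\mu$ over datasets with mean exactly $\mu$. For every $r$-round SecAgg protocol, there is an $r$-round linear sketch such that:*

1. *The sketch first draws the protocol's coins. In round $t$ it makes at most $6(c_t+1)$ measurements of $\mu$ and then produces a simulated sum $o_t$.*
2. *For every such $\mu$, the joint law of the coins and simulated sums is within total variation distance $1/d$ of their law in a run on $\mathcal D_\mu$.*

The proof is in Appendix B. Some restriction on the norm is necessary: if $\|\mu\|=1$, then every client holds $\mu$ and can send any function of it.

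## 5 Conclusion and Discussion

Autotuning under SecAgg is possible for every notion of hardness that some protocol achieves. Its price in $r$ rounds is $\tilde\Theta(d^{1/r})$ in general and $\tilde\Theta(p^{1/(2^r-1)})$ for rank. In particular, the doubling strategy used in [22] is nearly optimal in rounds once the class of structures is slightly enlarged.

Our decoders search over nets, and we make no claim of efficiency or unbiasedness. Theorems 4 and 6 require error $d^{-O(r)}$. Determining the round complexity of these two problems at the coarser accuracies typical of training remains open.

## A Proofs of Upper Bounds

### A.1 Useful facts

The Johnson–Lindenstrauss (JL) bound says that $A_m$ preserves the norm of a fixed vector within a factor $2$, except with probability $e^{-\Omega(m)}$.

We also use projection-cost preservation [7]. Let $M$ be fixed, and let $R$ have $a\ge C(k+\log(1/\beta))$ rows of independent $\mathcal N(0,1/a)$ entries. With probability at least $1-\beta$, both $\operatorname{tail}_k(MR^\top)/\operatorname{tail}_k(M)$ and $\|MR^\top\|/\|M\|$ lie in $[2^{-1/2},2^{1/2}]$, with $0/0$ read as $1$.

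### A.2 Proof of Theorem 1

The algorithm stops by round $r$ because $b_r\ge d$. Since $d^{1/r}\ge2$, the sketch sizes grow geometrically and sum to $O(d)$. Composition gives $O(d/(n\alpha)^2)$-zCDP, as required.

In each round, apply JL to the $z_i$ and to $v-\mu$ for all $v\in V_{b_t}$. With probability at least $1-1/d$, all these bounds and (2) hold throughout. On this event, any $v$ returned in step 3 satisfies $\|v-\mu\|\le2(7\alpha+3\alpha)$.

If $h_\pi(\mu)\le b_t$, maximality gives a $v\in V_{b_t}$ within $2\alpha$ of $\mu$, and this $v$ passes the test. So the last round used has $b_t\le d^{1/r}\max(\ell,h_\pi(\mu))$, and the total cost is $O(\ell b_t)$. The cost is always $O(d\ell)$, so the failure event adds only $O(\ell)$ to its expectation. ∎

### A.3 Proof of Proposition 2

Let $\pi$ be the law of the server's output when each sum is replaced by a uniform element of the chosen group. For fixed coins, a complete transcript of cost $c$ then has probability $2^{-c}$. For at least half of the coin outcomes, some transcript of cost at most $b$ decodes to within $\alpha$ of $\mu$. The $\alpha$-ball around $\mu$ therefore has mass at least $2^{-b-1}$. ∎

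### A.4 Proof of Theorem 5

Since $k_r=p$, tests occur only before round $r$, which leaves a round for recovery. Test sizes grow geometrically and are below $d$. The final sketch has size at most $d$. Privacy follows as in Theorem 1.

Apply projection-cost preservation to both sides of every test, and JL to the recovery sketch. The recovery net has $2^{O(kp\ell)}$ points, as one sees by discretizing the factors of a rank-$k$ matrix. With probability at least $1-1/d$, no clipping occurs, all these bounds hold, and (2) holds throughout. Work on this event.

Because $\operatorname{tail}_k$ is $1$-Lipschitz, every tested $k\ge k(\mu)$ is accepted. Every accepted $k$ satisfies $\operatorname{tail}_k(\mu)\le14\alpha$. Some net point is then within $15\alpha$ of $\mu$ and has residual at most $33\alpha$. The output has error at most $2(33\alpha+3\alpha)=72\alpha$.

Let $t$ be the last iteration reached. If $t\ge2$, a value $k>\ell k_{t-1}/2$ was rejected, so $k(\mu)\ge k_{t-1}$. This also holds for $t=1$. All tests, together with step 1 if it is used, take
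$$O(\ell^2k_t^2)=O(\ell^2\Lambda_rp\,k(\mu))$$
coordinates. The least accepted $k$ is at most $\max(\ell,2k(\mu))$, so recovery takes $O(\ell^2p\,k(\mu))$ coordinates. Each coordinate costs $O(\ell)$ bits. The failure event again adds $O(\ell)$ to the expected cost. ∎

## B Proof of the Simulation Theorem

### B.1 An invariance lemma

Two laws $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon Q(E)+\delta$ for every event $E$, and likewise with $P$ and $Q$ exchanged.

**Lemma 8.** *For $\varepsilon,\delta\in(0,1/2)$ there is an integer $N=O(\varepsilon^{-2}d\log d\,\log(1/\delta))$ with the following property. Let $f_1,\dots,f_N$ be measurable functions on $\mathbb R^d$, each with at most $2^b$ values, where $0\le b\le d$. Let $g_1,\dots,g_N$ be independent standard Gaussians. There is a subspace $S$ of dimension at most $6(b+1)$ such that*
$$\Big((f_i(g_i))_i,\ \sum_i g_i\Big)\quad\text{and}\quad\Big((f_i(g_i))_i,\ y+\sum_i g_i\Big)$$
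*are $(\varepsilon,\delta)$-close for every $y\perp S$ with $\|y\|\le1/(C\sqrt d)$.*

*Proof.* For a standard Gaussian $g$, define
$$\Phi_i(\theta)=\sum_a\Big|\mathbb E\big[e^{\mathrm i\langle\theta,g\rangle}\mathbf 1\{f_i(g)=a\}\big]\Big|,\qquad \Phi=\frac1N\sum_i\Phi_i,\qquad \Gamma=\{\theta:\Phi(\theta)\ge1/2\}.$$
Cauchy–Schwarz and Plancherel give $(2\pi)^{-d}\int\Phi_i^2\le2^b$, since the Gaussian density has $L^2$ norm at most one. By convexity, the same bound holds for $\Phi$.

**Step 1: $\Gamma$ is close to a small subspace.** Put $D=\sqrt{2d}$. Choose $\theta_1,\dots,\theta_k\in\Gamma$ greedily, each at distance at least $D$ from the span of its predecessors, until no choice remains. Let $S$ be their span. Then $k\le d$, and every point of $\Gamma$ is within $D$ of $S$. Every nontrivial combination of the $\theta_j$ with coefficients in $\{0,\pm1\}$ has norm at least $D$.

For arbitrary phases $\omega_j$, let $\Psi(g)=\sum_j\cos(\langle\theta_j,g\rangle+\omega_j)$. For $|u|\le1$ we have $e^{u/2}\le e^{1/8}(1+u\tanh\frac12)$. Apply this to each cosine and expand the product into exponentials. The coefficients have absolute sum at most $2^k$, and each nonconstant exponential has expectation of modulus at most $e^{-D^2/2}$. Hence
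$$\mathbb E e^{\Psi(g)/2}\le e^{k/8}(1+2^ke^{-d})\le2e^{k/8}.$$

Fix $i$. For each value $a$ of $f_i$, choose phases that realize the absolute values in the definitions of $\Phi_i(\theta_j)$, and call the resulting function $\Psi_a$. By Jensen's inequality,
$$\sum_j\Phi_i(\theta_j)=\mathbb E\,\Psi_{f_i(g)}(g)\le2\ln\sum_a\mathbb E e^{\Psi_a(g)/2}\le2(b+1)\ln2+\frac k4.$$
The left side averages to at least $k/2$ over $i$. Thus $k\le6(b+1)$.

**Step 2: many blocks overlap with their translates.** Take $N=2JN_1$, where $N_1=\lceil Cd\log d\rceil$ and $J=\lceil C\varepsilon^{-2}\log(1/\delta)\rceil$. For a block $I$ of $N_1$ indices, set
$$\mathcal E(I)=(2\pi)^{-d}\int_{\Gamma^c}\prod_{i\in I}\Phi_i(\theta)\,d\theta.$$
For a uniformly random block, Maclaurin's inequality bounds the expected product by $\Phi^{N_1}$. Outside $\Gamma$, this is at most $2^{2-N_1}\Phi^2$. Therefore $\mathbb E\,\mathcal E(I)\le2^{b+2-N_1}$. Some partition into $2J$ blocks consequently has at least $J$ blocks with $\mathcal E(I)\le2^{b+3-N_1}$.

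Fix such a block and a nonzero $y$ as in the statement. Let $q(M,w)$ be the joint density of its messages $M=(f_i(g_i))_{i\in I}$ and its sum $w=\sum_{i\in I}g_i$. Write $q_y(M,w)=q(M,w-y)$. The $L^1$ norms below include summation over $M$.

Fix a Schwartz function $K_0$ on $\mathbb R$ whose Fourier transform takes values in $[0,1]$ and equals one on $[-1,1]$. Put $K(s)=DK_0(Ds)$. Let $q*K$ denote convolution in $w$ along the direction $y/\|y\|$. Its Fourier multiplier equals one on $\Gamma$, since $|\langle\theta,y\rangle|\le D\|y\|$ there. Fourier inversion gives
$$\sum_M\sup_w|q-q*K|(M,w)\le\mathcal E(I).$$

The marginal of $w$ is $\mathcal N(0,N_1I_d)$. Take $R=C'\sqrt{N_1d}$, with $C'$ depending only on $K_0$. By Markov's inequality and the integrability of $K_0$, we may choose $C'$ so that $q+q*|K|$ has mass at most $1/8$ on $\{\|w\|>R\}$. Our choice of $N_1$ then gives
$$\|q-q*K\|_1\le(2R)^d2^{b+3-N_1}+1/8\le1/4.$$
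It follows that
$$\|q-q_y\|_1\le1/2+\|y\|D\|K_0'\|_1\le1.$$

**Step 3: extracting binomial noise.** The measure $\nu=\min(q,q_{-y})$ has mass at least $1/2$, and $q\ge(\nu+\nu_y)/2$. The block can therefore be generated as $(M,w'+\chi\xi y)$. Here $\chi$ is an indicator with mean at least $1/2$, and $\xi$ is a fair bit independent of $(M,w',\chi)$.

Do this independently for the $J$ good blocks, and condition on everything except the bits $\xi$. All messages are now fixed. The total sum is a fixed vector plus $y\cdot\operatorname{Bin}(H,1/2)$, where $H=\sum\chi$. We have $H\ge J/4$ except with probability $e^{-J/8}$.

At the point $j$, the masses of $\operatorname{Bin}(H,1/2)$ and its shift by one have ratio $(H-j+1)/j$. This ratio lies in $[e^{-\varepsilon},e^\varepsilon]$ when $|j-H/2|\le\varepsilon H/10$. By Hoeffding's inequality, the remaining points have mass $e^{-\Omega(\varepsilon^2J)}$ under either law. The choice of $J$ completes the proof. ∎

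### B.2 Proof of Theorem 7

Set $\varepsilon=1/(4rd)$ and $\delta=\varepsilon2^{-d}$, and take $N=d^{O(1)}$ from Lemma 8. Introduce $N+1$ players. Player $i\le N$ holds an independent standard Gaussian $g_i$. The last player holds $x-\sum_i g_i$, where $\|x\|\le1/(C\sqrt d)$.

Each player controls $\lfloor n/(N+1)\rfloor$ clients. It gives them its vector multiplied by $\kappa=1/(4d\sqrt N)$, or zero if that product has norm above one. Leftover clients hold zero and are controlled by the last player.

By Markov's inequality, some product has norm above one with probability at most $(2Nd+1)\kappa^2\le1/(4d)$. Otherwise the dataset has mean
$$\mu=\frac{\kappa}{n}\Big\lfloor\frac n{N+1}\Big\rfloor x.$$
For large $C_0$, every $\|\mu\|\le d^{-C_0}$ arises in this way. Let $\mathcal D_\mu$ be the law conditioned on no replacement by zero. It suffices to simulate the unconditioned experiment within distance $3/(4d)$.

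Fix all of the protocol's coins, and write $P_x$ for the law of the transcript. Fix $\tau_{t-1}$ with $c_t\le d$. Let $f_i(g)$ list the sums of player $i$'s clients' messages in rounds $1,\dots,t$, computed as though the earlier global sums were those in $\tau_{t-1}$. This function has at most $2^{c_t}$ values. Lemma 8 gives a subspace $S$ of dimension at most $6(c_t+1)$, **determined by $\tau_{t-1}$**.

Let $x'$ be the projection of $x$ onto $S$. For any continuation $\tau_t$, the event that the transcript equals $\tau_t$ is determined by $(f_i(g_i))_i$ and the last player's vector. Applying the lemma with $y=x-x'$ yields
$$|P_x(\tau_t)-P_{x'}(\tau_t)|\le2\varepsilon P_x(\tau_t)+\delta.\tag{3}$$

In round $t$, the sketch measures a basis of $S$, computes $x'$, and samples $o_t$ from $P_{x'}(\cdot\mid\tau_{t-1})$. It makes an arbitrary choice if the conditioning event is null. When $c_t>d$, it measures all coordinates and samples from the exact conditional law.

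For nonnegative vectors $u,v$,
$$\|u\|_1\operatorname{TV}\big(u/\|u\|_1,\ v/\|v\|_1\big)\le\|u-v\|_1.$$
Apply this to the continuations of each $\tau_{t-1}$. By (1) and (3), the conditional error in round $t$, averaged under $P_x$, is at most $2\varepsilon+2^d\delta=3\varepsilon$. Coupling successive rounds bounds the total error by $3r\varepsilon=3/(4d)$. Averaging over the coins finishes the proof. ∎

## C Proofs of Communication Lower Bounds

### C.1 Useful lemmas

Given budgets $1=B_0\le B_1\le\dots\le B_r$, let $E_t$ be the event that $t$ is the first round with $c_t>B_t$. This event is determined by the coins and the first $t-1$ rounds.

**Lemma 9.** *Let $x$, $e$ and the protocol's coins be independent, with $e$ uniform on $2^d$ points at pairwise distances greater than $2d\alpha$. Suppose that, on a dataset depending on $(x,e)$, the output is within $d\alpha$ of $x+e$ with probability at least $0.6$, and $\sum_t\Pr(E_t)\le0.1$. Then $B_r\ge d-1$.*

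*Proof.* With probability at least $1/2$, the output is accurate and $c_r\le B_r$. Given $x$ and the coins, each transcript is accurate for at most one value of $e$. By (1), this probability is at most $2^{B_r-d}$. ∎

A matrix $F$ *covers* a subspace $S\subseteq\mathbb R^d$ if $\|F^\top\theta\|\ge d^{-2}\|\theta\|$ for all $\theta\in S$. An *$(m,k)$-mask* is a random matrix $F$ with three properties:

- $\|F\|\le1$.
- Every vector in its range is a combination of at most $k$ atoms.
- It covers each fixed subspace of dimension at most $m$ with probability at least $1-1/d$.

Let $F_1,F_2,\dots$ be independent masks for dimensions $m_1,m_2,\dots$. Let $\xi_1,\xi_2,\dots$ be independent standard Gaussian vectors. Define
$$s_t=d^{-C_0-4t},\qquad x_0=0,\qquad x_t=\sum_{j\le t}s_jF_j\xi_j.\tag{4}$$

**Lemma 10 (one layer per round).** *Consider a linear sketch that makes at most $m_j$ measurements in its first $j$ rounds, for each $j\le t$. For every fixed $e$, its views after $t$ rounds on $x_t$ and on $x_t+e$ have total variation distance at most*
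$$2t/d+d^2\|e\|/s_t.$$

*Proof.* We use induction, the case $t=0$ being trivial. Let $S_t$ be the span of the measurement vectors in the first $t$ rounds. It is determined by the view after $t-1$ rounds.

On input $x_{t-1}$, the space $S_t$ is independent of $F_t$. So $F_t$ fails to cover it with probability at most $1/d$. Condition on $(F_t,\xi_t)$ and apply the induction hypothesis to the shift $s_tF_t\xi_t$, whose expected norm is at most $s_t$. On input $x_t$, the failure probability is therefore at most
$$1/d+2(t-1)/d+d^{-2}\le2t/d.\tag{5}$$

Next condition on $x_{t-1}$, $F_t$ and the coins. Stop the sketch before any measurement that would leave its span uncovered by $F_t$. Discard dependent measurements, and orthonormalize the others in order, using the norm $\theta\mapsto\|s_tF_t^\top\theta\|$. Under our conditioning this loses no information. Call the resulting vectors $\theta_j$.

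The vectors $s_tF_t^\top\theta_j$ are orthonormal, and each is determined by earlier answers. After subtracting $\langle\theta_j,x_{t-1}\rangle$, the $j$-th answer has conditional law $\mathcal N(0,1)$ on $x_t$ and $\mathcal N(\langle\theta_j,e\rangle,1)$ on $x_t+e$. The covering property gives
$$\sum_j\langle\theta_j,e\rangle^2=\sup_{0\ne\theta\in\operatorname{span}(\theta_j)}\frac{\langle\theta,e\rangle^2}{\|s_tF_t^\top\theta\|^2}\le\frac{d^4\|e\|^2}{s_t^2}.$$
By the chain rule for relative entropy and Pinsker's inequality, the stopped views have distance at most $d^2\|e\|/s_t$. Adding the stopping probability (5) proves the claim. ∎

**Lemma 11 (sparse masks).** *There are two orthonormal bases whose union admits an $(m,O(m\log d))$-mask for every $m\ge1$.*

*Proof.* We may assume $m\le d$. Kashin's theorem [13] gives an absolute $c>0$ and an orthogonal matrix $O$ such that $\|\theta\|_1+\|O\theta\|_1\ge c\sqrt d\|\theta\|$ for all $\theta$. Take the standard basis and the rows of $O$ as atoms.

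For a uniform atom $a$ and a unit vector $\theta$, we have $\mathbb E|\langle a,\theta\rangle|\ge c/(2\sqrt d)$ and $\mathbb E\langle a,\theta\rangle^2=1/d$. By Paley–Zygmund,
$$\Pr\big(|\langle a,\theta\rangle|\ge c/(4\sqrt d)\big)\ge c^2/16.$$
As $\theta$ ranges over an $m$-dimensional subspace, these events are unions of two halfspaces in $m$ dimensions. They have VC dimension $O(m)$. By the ε-net theorem [9], $k=O(m+\log d)$ independent atoms hit all of them with probability at least $1-1/d$.

Set $F=[a_1,\dots,a_k]/\sqrt k$. On this event, $\|F^\top\theta\|\ge c/(4\sqrt{dk})\ge d^{-2}$ for every unit $\theta$ in the subspace. ∎

**Lemma 12 (low-rank masks).** *The rank-one $p\times p$ matrices admit an $(m,O(\sqrt m\log d))$-mask for every $m\ge1$.*

*Proof.* Let $k=\lceil C\sqrt m\log d\rceil$, and let $U,V\in\mathbb R^{p\times k}$ have independent standard Gaussian entries. Consider the linear map
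$$F_0(G,H)=GV^\top+UH^\top.$$
Its values have rank at most $2k$, and $\|F_0^\top\Theta\|^2=\|\Theta V\|^2+\|U^\top\Theta\|^2$. We show that $F=F_0/\|F_0\|$ is a mask. Fix a subspace $S$ of dimension at most $m$, and put $\lambda=1/(100\sqrt p)$.

**Removing heavy directions.** For an orthogonal projection $\Pi$ on $\mathbb R^p$, define a positive definite form on $S$ by
$$Q_\Pi(\Theta)=\lambda^2\|\Theta\|^2+\|\Pi^\perp\Theta\|^2.$$
Start with $\Pi=0$. At each step, take a $Q_\Pi$-orthonormal basis $(\Theta_i)$ of $S$. If some unit $u\perp\operatorname{range}\Pi$ has $\sum_i\|u^\top\Theta_i\|^2>\sqrt m$, add $u$ to the range of $\Pi$.

In the old basis, the new form has matrix $I-Z$, where $Z\succeq0$ and $\operatorname{tr}Z>\sqrt m$. Each step therefore multiplies the determinant by at most $e^{-\sqrt m}$. Relative to the Frobenius form, all eigenvalues stay in $[\lambda^2,2]$. The process must end with
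$$\operatorname{rank}\Pi\le\sqrt m\ln(2/\lambda^2),\qquad \sum_i\Pi^\perp\Theta_i\Theta_i^\top\Pi^\perp\preceq\sqrt m\,I.\tag{6}$$

**The remaining directions.** For a standard Gaussian $v\in\mathbb R^p$, let $T=\sum_jv_jT_j$ be the matrix with columns $\Pi^\perp\Theta_iv$. Put $X=T^\top T$. Then $\mathbb EX\preceq I$, and (6) gives $\mathbb ETT^\top\preceq\sqrt m\,I$. With $W_{jl}=T_j^\top T_l$, Wick's formula gives
$$\mathbb EX^2=(\mathbb EX)^2+\sum_{j,l}W_{jl}W_{jl}^\top+\sum_{j,l}W_{jl}^2.$$
The middle term equals $\sum_jT_j^\top(\mathbb ETT^\top)T_j\preceq\sqrt m\,I$. It dominates the last term, because $W_{lj}=W_{jl}^\top$ and $(W-W^\top)(W-W^\top)^\top\succeq0$. Thus $\mathbb EX^2\preceq3\sqrt m\,I$. Since $X\succeq0$, for $s>0$ we obtain
$$\ln\mathbb Ee^{-sX}\preceq-s\,\mathbb EX+\tfrac32s^2\sqrt m\,I.$$

For independent symmetric matrices $Y_j$, the matrix Laplace transform bound [21, Theorem 3.6] states that
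$$\Pr\Big(\lambda_{\max}\big(\textstyle\sum_jY_j\big)\ge t\Big)\le e^{-st}\operatorname{tr}\exp\big(\textstyle\sum_j\ln\mathbb Ee^{sY_j}\big).$$
Apply it to $k\mathbb EX$ and the $k$ copies of $-X$ given by the columns of $V$, with $t=k/2$ and $s=1/(6\sqrt m)$. Except with probability $de^{-k/(24\sqrt m)}$, every unit $\Theta\in S$ satisfies
$$\frac{\|\Pi^\perp\Theta V\|^2}{k}\ge\|\Pi^\perp\Theta\|^2-\frac{Q_\Pi(\Theta)}2=\frac{\|\Pi^\perp\Theta\|^2-\lambda^2}{2}.\tag{7}$$

**Combining the two parts.** By (6), $k\ge16\operatorname{rank}\Pi$. Standard Gaussian bounds show that, except with probability $e^{-\Omega(k)}$,
$$\|U\|,\|V\|\le2\sqrt{pk},\qquad \|U^\top u\|\ge\tfrac12\sqrt k\,\|u\|\quad\text{for all }u\in\operatorname{range}\Pi.$$
The total failure probability is at most $1/d$.

Let $\Theta\in S$ have norm one. If $\|\Pi^\perp\Theta\|\ge2\lambda$, then (7) gives $\|\Theta V\|\ge\lambda\sqrt k$. Otherwise,
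$$\|U^\top\Theta\|\ge\tfrac12\sqrt k\,(1-2\lambda)-4\lambda\sqrt{pk}\ge\lambda\sqrt k.$$
Finally, $\|F_0\|^2=p(\|U\|^2+\|V\|^2)\le8p^2k$. Hence $\|F^\top\Theta\|\ge\lambda/(3p)\ge d^{-2}$. ∎

### C.2 Proof of Theorems 4 and 6

Set $(a,u)=(1,1)$ for Theorem 4 and $(a,u)=(1/2,p)$ for Theorem 6. The expected cost is at most $\Lambda u\,k(\mu)$, and $(m,O(m^a\log d))$-masks exist by Lemmas 11 and 12. Define
$$Q=C\Lambda u\log^4d,\qquad B_0=1,\qquad B_t=QB_{t-1}^a,\qquad m_t=12rB_t.$$

Construct $x_0,\dots,x_{r-1}$ as in (4). Since $r\le\log d$,
$$\Lambda u\,k(x_{t-1})\le O(\Lambda u\,r\,m_{t-1}^a\log d)\le\frac{B_t}{20r}.\tag{8}$$
Let $e$ be independent and uniform on $\{\pm s_r/\sqrt d\}^d$, and put $x_*=x_{r-1}+e$. Each $x_t$, and also $x_*$, has expected norm at most $2s_1$. Each therefore lies in the ball of Theorem 7 except with probability $2d^{-4}$. Outside that ball, let $\mathcal D_\mu$ be arbitrary.

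Take the sketch from Theorem 7, and halt it before the first round with $c_t>B_t$. This does not affect the events $E_t$. The halted sketch makes at most $m_t$ measurements in its first $t$ rounds.

On input $x_{t-1}$, Markov's inequality, (8) and Theorem 7 give
$$\Pr(E_t)\le\frac1{20r}+O(1/d).$$
The difference $x_*-x_{t-1}$ is independent of the first $t-1$ layers and has expected norm at most $2s_t$. The event $E_t$ depends only on the view after $t-1$ rounds. By Lemma 10, replacing $x_{t-1}$ with $x_*$ changes its probability by $O(r/d)$.

Sum over $t$ and apply Theorem 7 once more. For the actual protocol on $\mathcal D_{x_*}$,
$$\sum_t\Pr(E_t)\le1/20+O(r^2/d)\le0.1.$$
The output is within $d\alpha$ of $x_*$ with probability at least $0.6$. The values of $e$ are separated by $2s_r/\sqrt d>2d\alpha$. Lemma 9 now gives
$$Q^{1+a+\dots+a^{r-1}}=B_r\ge d-1.$$

For $a=1$, this yields $Q=\Omega(d^{1/r})$, which proves Theorem 4. For $a=1/2$ and $d=p^2$, it yields $Q=\Omega(p^{1+1/(2^r-1)})$, which proves Theorem 6. ∎

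### C.3 Proof of Theorem 3

For each integer $b\in[12\log d,7d]$, there is a multiset $\mathcal C_b$ of $2^b$ points of $\{0,1\}^d$ such that
$$\sup_\theta\Big|\mathbb E_{x\sim\mathcal C_b}e^{\mathrm i\langle\theta,x\rangle}-\mathbb E_{x\sim\{0,1\}^d}e^{\mathrm i\langle\theta,x\rangle}\Big|\le2^{-b/3}.\tag{9}$$
To see this, sample the points independently. At a fixed $\theta$, Hoeffding's inequality bounds the probability of a deviation above $2^{-b/3}/2$ by $e^{-\Omega(d^4)}$. Both expectations are periodic and $d$-Lipschitz in $\|\theta\|_\infty$. A union bound over a net of size $e^{O(d^2)}$ proves (9).

Given $x\in\{0,1\}^d$, draw $w$ uniformly from $\{1,\dots,d\}^d$. Give $d^{-3/2}w$ to $\lfloor n/2\rfloor$ clients and $d^{-3/2}(x-w)$ to another $\lfloor n/2\rfloor$. Any remaining client holds zero and joins the second group. The mean is $\kappa x$, where $\kappa=d^{-3/2}\lfloor n/2\rfloor/n>2d\alpha$.

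Let $\pi$ choose $b$ uniformly and then a uniform point of $\kappa\mathcal C_b$. For $x\in\mathcal C_b$, we have $h_\pi(\kappa x)\le b+\log(7d)$.

Set $B_t=(C\Lambda\log^2d)^t$, and suppose for contradiction that $B_r<d-1$. Fix $t$ and the coins, and record the two groups' partial sums in each of the first $t-1$ rounds. Each record specifies a rectangle $\{w\in A,\ x-w\in A'\}$, with $A'\subseteq\{-d,\dots,0\}^d$. The counting argument for (1) shows that $E_t$ is a disjoint union of at most $4^{B_{t-1}}$ such rectangles.

As a function of $x$, the probability of a rectangle is $d^{-d}(\mathbf 1_A*\mathbf 1_{A'})(x)$. By Cauchy–Schwarz and Parseval, its Fourier transform has $L^1$ norm on the normalized torus at most
$$d^{-d}\sqrt{|A||A'|}\le(1+1/d)^{d/2}<2.$$

Take $b=\lceil6B_{t-1}+12\log d\rceil\le7d$. By (9), the probabilities of $E_t$ for $x\sim\mathcal C_b$ and for uniform $x$ differ by at most
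$$2\cdot4^{B_{t-1}}\,2^{-b/3}\le2d^{-4}.$$
For $x\sim\mathcal C_b$, the expected cost is $O(\Lambda B_{t-1}\log d)\le B_t/(20r)$. By Markov's inequality, uniform $x$ therefore gives
$$\sum_t\Pr(E_t)\le1/20+2rd^{-4}\le0.1.$$

Lemma 9, applied to the uniformly distributed mean $\kappa x$ with zero offset, gives $B_r\ge d-1$, a contradiction. Hence $(C\Lambda\log^2d)^r\ge d-1$, as claimed. ∎
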